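\documentclass[reqno,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand\Qad{Q_{\mathrm{ad}}}
\newcommand\bn{\boldsymbol{n}}
\newcommand\be{\boldsymbol{e}}
\newcommand\bg{\boldsymbol{g}}
\newcommand\bu{\boldsymbol{u}}
\newcommand\bv{\boldsymbol{v}}
\newcommand\bU{\boldsymbol{U}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cP{\mathcal{P}}
\newcommand\cT{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asmp}{Assumption}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{A direct proof of the error estimates for mixed and discontinuous finite volume element approximations of regular optimal controls of immiscible flow}
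\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct, self-contained proof of the $O(h+\Delta t)$ error estimates stated by Kumar, Ruiz Baier and Sandilya for a finite volume element approximation of optimal water injection in a planar porous medium. We assume Lipschitz porosity and permeability, $C^2$ nonlinearities, and a reference control that satisfies a second order sufficient condition and has regular state and costate. For a large penalty parameter and small $h$ and $\Delta t$, the discrete optimality system has a solution that is first order accurate at every time level. With an implicit costate step, no relation between $h$ and $\Delta t$ is needed. With the explicit costate step displayed in the original article we require $\Delta t\le C_*h^2$, and we show that some restriction is necessary.
\end{abstract}

\section{Introduction}

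\paragraph{Scope.}
In secondary oil recovery, water pumped into one well drives oil towards another. Choosing the injection rate leads to a non-convex control problem for Darcy's equations coupled to a quasilinear saturation equation. Kumar, Ruiz Baier and Sandilya \cite{krs} discretise its optimality system by a mixed finite volume element (FVE) method for the flow \cite{chou} and a discontinuous finite volume element (DFVE) method for the saturation \cite{ye}. Their main result \cite[Theorem 4.3]{krs} bounds the $L^2$ errors in control, state and costate by $C(h+\Delta t)$. Their Theorem 4.4 does the same for the saturations in the broken $H^1$ norm.

We prove both bounds together, along with the existence of the discrete solution, for a regular reference solution satisfying a second order condition and for small $h$ and $\Delta t$. The printed statement needs some repair. Section \ref{sec:model} records the regularity that the original proof uses without listing it, and the directions in which the second order condition must hold. In addition, the costate step is called backward Euler in \cite{krs} but is displayed in explicit form. We treat the implicit step without any coupling of $h$ and $\Delta t$, and the explicit step when $\Delta t\le C_*h^2$.

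\paragraph{Error analysis for controlled immiscible flow.}
The closest earlier works are \cite{krs} and the finite element analysis of Chang et al.\ \cite{chang}. The proof in \cite{krs} introduces intermediate discrete systems. It quotes the state estimate from earlier work, including \cite{kumar}, and derives the costate estimate from an auxiliary mixed problem, a Riesz projection and arguments of \cite{chang}. These estimates are then invoked again for the continuous system driven by the discrete control. A further energy argument gives the $H^1$ bound. We know of no other proof for this scheme.

Here we compare the discrete solution directly with interpolants of the reference solution. State and costate obey the same error equations, so one linear stability lemma covers both, in both norms. No intermediate solution, Riesz projection, or nonlinear continuous solution at a second control is needed.

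Several ideas are borrowed. Seeking the discrete solution near the exact one is classical \cite{brr}. Localising the control, and using the second order condition by contradiction, are techniques found in Casas and Tr\"oltzsch \cite{ct02,ct12}. Strong convergence of discontinuous approximations is deduced from convergence of energies as in \cite{dpe}. For $\Delta t>h$ we use a discrete Meyers estimate, derived by interpolation as Badr and Russ \cite{br} did for conforming elements. Li and Sun \cite{ls} removed time step restrictions for uncontrolled miscible flow by a different method.

\paragraph{Outline.}
Section \ref{sec:model} contains the optimality system and the hypotheses. Section \ref{sec:fve} describes the scheme and its stationary properties. The error estimates are proved in Section \ref{sec:error}. Section \ref{sec:impl}, which the proof does not use, shows that the explicit step needs a restriction.

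\section{Set of governing equations}\label{sec:model}

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon and $J=(0,T]$. The problem is to minimise
\[
\cJ(q)=\frac12\int_J\int_\Omega wc^2+\frac{\alpha_0}2\int_Jq^2
\qquad\text{over}\quad \Qad=\{q\in L^\infty(J):0\le q\le\hat q\}.
\]
Here $\alpha_0>0$, and $w$ equals $\tilde w/\epsilon$ on $[T-\epsilon,T]$ and vanishes at earlier times. The wells are described by $r_i=|\Omega_i|^{-1}\mathbf 1_{\Omega_i}$, with $\Omega_0,\Omega_1\subset\Omega$ disjoint.

The state $(\bu,p,c)$, consisting of velocity, pressure and saturation, and the costate $(\bu^*,p^*,c^*)$ both solve a system of the form
\begin{equation}\label{sys}
\alpha(c)\bU+\nabla P=\bg,\qquad \nabla\cdot\bU=\rho,\qquad
\pm\phi\,\partial_tS-\nabla\cdot(\cD(c)\nabla S)=G,
\end{equation}
with $\bU\cdot\bn=\nabla S\cdot\bn=0$ on $\partial\Omega$ and $\int_\Omega P=0$. For the state the sign is $+$, $c(0)=c_0$, and
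\[
\bg=\boldsymbol 0,\qquad\rho=(r_0-r_1)q,\qquad G=f(c)r_0q-b(c)\bu\cdot\nabla c .
\]
For the costate the sign is $-$, $c^*(T)=0$, $\rho=0$, and
\[
\bg=-c^*b(c)\nabla c,\qquad
G=wc+(b(c)\bu-\cD'(c)\nabla c)\cdot\nabla c^*-\alpha'(c)\bu^*\cdot\bu-r_1qb(c)c^* .
\]
Writing $\cP_I$ for the projection onto an interval $I$, the first order condition \cite[(2.5)]{krs} is
\begin{equation}\label{foc}
q=\cP_{[0,\hat q]}(-\Phi/\alpha_0),\qquad
\Phi=\int_\Omega\bigl(f(c)r_0c^*-(r_0-r_1)p^*\bigr).
\end{equation}

\begin{asmp}\label{a1}
We have $\alpha(c)=1/(\kappa\lambda(c))$, $\cD(c)=\kappa d(c)$ and $b=-f'$, where $\lambda,d,f\in C^2(\mathbb R)$ and $\lambda,d>0$. The permeability $\kappa$ and the porosity $\phi$ are positive and Lipschitz on $\bar\Omega$.
\end{asmp}

\begin{asmp}\label{a2}
The reference control $q$ and its state and costate satisfy \eqref{sys}--\eqref{foc}. For both systems,
\[
S\in W^{1,\infty}(J;H^2)\cap L^\infty(J;W^{1,\infty}),\qquad
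\bU\in W^{1,\infty}(J;L^2)\cap L^\infty(J;H^1\cap L^\infty).
\]
\end{asmp}

The three equations in \eqref{sys} then show, in turn, that $\nabla P\in L^\infty(J;H^1)\cap W^{1,\infty}(J;L^2)$, that $q$ is Lipschitz, and that $\Delta S$ is bounded. In particular $\Phi$ is continuous. By weak continuity the spatial bounds hold at every time.

Put $X=(c,\nabla c,\bu,q,c^*,\nabla c^*,\bu^*)$, which is bounded. The function $G$ is a polynomial of degree at most two in the last six entries, with coefficients that are $C^1$ in $c$. Hence, for increments with $|\delta c|\le1$,
\begin{equation}\label{taylor}
|\delta G|\le C(|\delta X|+|\delta X|^2),\qquad
|\delta G-G'(X)\delta X|\le o(1)|\delta X|+C|\delta X|^2,
\end{equation}
where $\delta G=G(X+\delta X)-G(X)$ and $o(1)\to0$ uniformly as $\delta c\to0$. The same holds for $\bg$.

Differentiating \eqref{sys} in a control direction $k\in L^2(J)$ gives
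\begin{equation}\label{lin}
\begin{gathered}
\alpha(c)\dot\bU+\nabla\dot P=\dot\bg-\alpha'(c)\dot c\,\bU,\qquad\nabla\cdot\dot\bU=\dot\rho,\\
\pm\phi\,\partial_t\dot S-\nabla\cdot\bigl(\cD(c)\nabla\dot S+\cD'(c)\dot c\,\nabla S\bigr)=\dot G,
\end{gathered}
\end{equation}
with homogeneous side conditions. Here $\dot q=k$, and $\dot\bg,\dot\rho,\dot G,\dot\Phi$ are given by the chain rule. Eliminating $(\dot\bU,\dot P)$ leaves, first for the state and then for the costate, a linear parabolic equation whose form is bounded on $H^1$ and satisfies G\aa rding's inequality. So \eqref{lin} has a unique weak solution, which depends continuously on $k$. Since $\cJ'(q)=\alpha_0q+\Phi$, the second derivative is, as usual, the form
\[
\cJ''(q)(k,k)=\int_J(\alpha_0k+\dot\Phi)k .
\]

\begin{asmp}\label{a3}
$\cJ''(q)(k,k)>0$ for every critical direction $k\ne0$. Critical means that, almost everywhere, $k\ge0$ where $q=0$, $k\le0$ where $q=\hat q$, and $(\alpha_0q+\Phi)k=0$.
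\end{asmp}

\paragraph{Comparison with the original hypotheses.}
The coercivity condition \cite[(2.7)]{krs} is printed for directions in $\Qad$, but it is applied there to $q-q_h$. We therefore read it as coercivity on $\Qad-q$, which implies Assumption \ref{a3} by scaling and density.

Some of our regularity hypotheses are not in the displayed list of \cite{krs}, but they correspond to steps of its proof. The $H^1$ norm of the velocity appears in (4.6) there. Uniform bounds for approximations of $\bu^*$ and $\nabla c^*$ are used after (4.10). The porosity is treated as a constant, (4.24) relies on a Lipschitz diffusion coefficient, and $\cJ''$ is used near $q$, for which we take the nonlinearities to be $C^2$.

\section{Finite dimensional formulation}\label{sec:fve}

\paragraph{Spatial discretisation.}
Let $\cT_h$ be a shape-regular, quasi-uniform triangulation with interior edges $\cE_h$. Joining the barycentre of each triangle $K$ to its vertices produces dual triangles $K^*$, whose edges interior to $\Omega$ form the set $\cE_h^*\supset\cE_h$. We use the lowest order Raviart--Thomas space $U_h$ with zero normal trace, the space $W_h$ of piecewise constants with zero mean, and the space $M_h$ of discontinuous piecewise linear functions.

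For $z\in M_h$, the function $\eta_hz$ equals, on $K^*\subset K$, the mean of $z|_K$ over the edge $\partial K^*\cap\partial K$. The operator $\gamma_h$ on $U_h$ is $\eta_h$ applied to each component. Thus tangential components, which may jump, are taken from each side of an edge separately. Gradients are taken elementwise. With the usual jumps $\jump\cdot$ and averages $\langle\cdot\rangle$, the DFVE form of \cite{krs} is
\begin{align*}
A_h(\psi;y,z)&=B(\cD(\psi);y,z)+\sum_{e\in\cE_h}\frac\xi{h_e}\int_e\jump y\cdot\jump z,\\
B(\beta;y,z)&=-\sum_{e\in\cE_h^*}\int_e\langle\beta\nabla y\rangle\cdot\jump{\eta_hz}
-\sum_{e\in\cE_h}\int_e\langle\beta\nabla z\rangle\cdot\jump{\eta_hy}.
\end{align*}
Boundary edges are omitted because of the zero flux condition.

We set $\tau=h+\Delta t\le1$ and write $\lesssim$ for inequalities with constants independent of $h$, $\Delta t$ and the time level. Let $\norm\cdot_r$ be the $L^r(\Omega)$ norm, let $r'$ be the conjugate exponent, and put
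\[
\nn z_r^r=\norm z_r^r+\norm{\nabla z}_r^r+\sum_{e\in\cE_h}h^{1-r}\int_e|\jump z|^r .
\]
The index $r=2$ is omitted. A bar denotes the elementwise mean, and $I_h$ and $\Pi_h$ are the nodal and Raviart--Thomas interpolants.

We use the following standard consequences of scaling, for $z\in M_h$ and $2\le r\le4$:
\begin{gather}
\nn z\lesssim h^{-1}\norm z,\qquad \nn z_r\lesssim h^{2/r-1}\nn z,\qquad \norm{z-\eta_hz}\lesssim h\nn z,\label{inv}\\
\nn{S-I_hS}_r+\Bigl(\sum_{K^*}h\int_{\partial K^*}|\nabla(S-I_hS)|^r\Bigr)^{1/r}\lesssim h^{2/r}\norm S_{H^2},\label{int1}\\
\norm{S-I_hS}_\infty\lesssim h\norm S_{H^2},\qquad
\norm{\bU-\Pi_h\bU}_r+\norm{\bU-\bar\bU}_r\lesssim h^{2/r}\norm\bU_{H^1}.\label{int2}
\end{gather}
Also, $\eta_h$ is bounded on $M_h$ in every $L^r$ norm and preserves elementwise means. Averaging at the vertices \cite{kp} gives a continuous $R_hz\in M_h$ with
\begin{equation}\label{avg}
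\norm{R_hz}_{W^{1,r}}+h^{-1}\norm{z-R_hz}_r\lesssim\nn z_r\qquad(4/3\le r\le4).
\end{equation}
Together with inverse inequalities, this transfers the Sobolev, Poincar\'e and Rellich theorems to $M_h$; see also \cite{dpe}. Finally, let
\[
m(y,z)=(\bar\phi y,\eta_hz),\qquad
a_t(y,z)=B\bigl(\overline{\cD(c(t))};y,z\bigr)+\sum_{e\in\cE_h}\frac\xi{h_e}\int_e\jump y\cdot\jump z+(y,z).
\]

\begin{lemma}\label{forms}
Let Assumptions \ref{a1}--\ref{a2} hold, with $\xi$ fixed and large enough and $h$ small. Let $y,z\in M_h$ and $S\in H^2(\Omega)$, and let $\beta$ be Lipschitz on each triangle.
\begin{enumerate}
\item[(i)] $|B(\beta;y,z)|\lesssim\norm\beta_\infty\nn y_r\nn z_{r'}$ for $4/3\le r\le4$. If $r\ge2$, we may replace $y$ by $S-I_hS$ and $\nn y_r$ by $h^{2/r}\norm S_{H^2}$.
\item[(ii)] If $\nabla S\cdot\bn=0$ on $\partial\Omega$, then
\[
B(\beta;S,z)=-(\nabla\beta\cdot\nabla S+\beta\Delta S,\eta_hz)+\sum_{e\in\cE_h}\int_e\jump\beta\cdot\nabla S\,\langle\eta_hz\rangle .
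\]
\item[(iii)] The forms $m$ and $a_t$ are inner products with norms equivalent to $\norm\cdot$ and $\nn\cdot$. Moreover $(\phi z,\eta_hz)\ge\frac34m(z,z)$, and $(\alpha(c)\bv,\gamma_h\bv)\gtrsim\norm\bv^2$ on $U_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from H\"older's inequality, scaling and \eqref{int1}, since $|\jump{\eta_hz}|\lesssim h|\nabla z|$ on edges inside a triangle. Part (ii) is the divergence theorem on each $K^*$.

In the basis dual to the edge midpoints of $K$, the form $\int_Ky\,\eta_hz$ has the symmetric positive definite matrix $|K|(6\delta_{ij}+1)/27$. Since $\phi$ and $\alpha(c)$ differ from their means by $O(h)$, this proves the claims on $m$, $\phi$ and $\alpha$. If $\beta$ is constant on $K$, the edges inside $K$ contribute
\[
\int_{\partial K}\beta\nabla y\cdot\bn\,\eta_hz=\int_{\partial K}\beta\nabla y\cdot\bn\,z=\int_K\beta\nabla y\cdot\nabla z
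\]
to $B$, and $\eta_h$ can be dropped on $\cE_h$. So $a_t$ is the symmetric interior penalty form plus $(y,z)$, which is coercive for large $\xi$.
\end{proof}

In particular $a_t$ is Lipschitz in $t$. For smooth $\chi$ with $\nabla\chi\cdot\bn=0$, parts (i) and (ii) give
\begin{equation}\label{cons}
a_t(I_h\chi,z)=\bigl(\chi-\nabla\cdot(\cD(c)\nabla\chi),z\bigr)+O(h)\nn z .
\end{equation}

The next lemma uses \v Sne\u\i berg's theorem \cite{sn} in its quantitative form \cite[Theorem 1.3.25]{egert}. Suppose that a linear operator between two complex interpolation couples has norm at most $L$ at both endpoints, and an inverse of norm at most $L$ at the parameter $1/2$. Then it is invertible for all parameters near $1/2$. The size of this neighbourhood and the bound on the inverse depend only on $L$.

\begin{lemma}\label{meyers}
Under the same hypotheses there is $s\in(2,2.1]$, independent of $h$ and $t$, such that the following hold for $r\in\{2,s\}$.
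\begin{enumerate}
\item[(i)] If $y\in M_h$ and $|a_t(y,z)|\le L\nn z_{r'}$ on $M_h$, then $\nn y_r\lesssim L$.
\item[(ii)] If $(\be,\pi)\in U_h\times W_h$ and, on $U_h\times W_h$,
\[
|(\alpha(c)\be,\gamma_h\bv)-(\nabla\cdot\bv,\pi)+(\nabla\cdot\be,\chi)|\le L(\norm\bv_{r'}+\nn\chi_{r'}),
\]
then $\norm\be_r+\nn\pi_r\lesssim L$.
\item[(iii)] If $\ell$ is linear and $|\ell(z)|\le L\min\{\nn z,\tau^{-1}\norm z\}$ on $M_h$, then $|\ell(z)|\lesssim L\tau^{-1/10}\nn z_{s'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=2$. Part (i) is coercivity. For (ii), note that $(\nabla\cdot\bv,\pi)=\sum_e\int_e\bv\cdot\jump\pi$. Choosing $\bv$ with normal components $h^{-1}\jump\pi$ and $\chi=0$ gives $\nn\pi\lesssim L+\norm\be$. Choosing $(\bv,\chi)=(\be,\pi)$ gives $\norm\be^2\lesssim L(\norm\be+\nn\pi)$, and (ii) follows.

Now let $4/3\le r\le4$ and complexify the spaces. The map $z\mapsto(R_hz,(z-R_hz)/h)$ sends $(M_h,\nn\cdot_r)$ into $W^{1,r}\times L^r$. A left inverse sends $(y_1,y_2)$ to the $L^2$ projection of $y_1+hy_2$ onto $M_h$. Both maps are bounded uniformly in $h$, so $M_h$ is a retract of $W^{1,r}\times L^r$. Taking elementwise means and subtracting the global mean makes $W_h$ a retract of $M_h$. Normal components identify $(U_h,\norm\cdot_r)$ with a weighted $\ell^r$ space. Hence these spaces and their duals form complex interpolation scales in $1/r$, with constants independent of $h$ \cite[Sections 4.5 and 6.4]{bl}.

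The forms in (i) and (ii) are uniformly bounded for $r=4/3$ and $r=4$, and uniformly invertible at the midpoint $r=2$. \v Sne\u\i berg's theorem therefore provides $s$. For (iii), use $\norm z\lesssim\nn z_{4/3}$ and interpolate between the exponents $2$ and $4/3$. The resulting power of $\tau^{-1}$ is $2-4/s<1/10$.
\end{proof}

\paragraph{Temporal discretisation.}
Let $t^i=i\Delta t$ for $0\le i\le N$, with $t^N=T$. For both systems, and for all $\bv\in U_h$, $\chi\in W_h$ and $z\in M_h$, the scheme reads
\begin{gather}
(\alpha(c_h^i)\bU_h^i,\gamma_h\bv)-(\nabla\cdot\bv,P_h^i)=(\bg_h^i,\gamma_h\bv),\qquad(\nabla\cdot\bU_h^i,\chi)=(\rho_h^i,\chi),\label{d1}\\
\pm\Bigl(\phi\frac{S_h^{i+1}-S_h^i}{\Delta t},\eta_hz\Bigr)+A_h(c_h^{i+1};S_h^j,z)=(G(X_h),\eta_hz),\label{d2}\\
q_h^i=\cP_{[0,\hat q]}(-\Phi_h^i/\alpha_0).\label{d3}
\end{gather}
Here $\bg_h^i,\rho_h^i,\Phi_h^i$ are formed from the discrete unknowns at level $i$. In \cite{krs}, $X_h$ contains the velocities at level $i$ and the other unknowns at level $i+1$. Our proof allows either level for each entry, and for the first argument of $A_h$. No time level is specified there for $w$, and we use its mean over the step. The starting values are $c_h^{*N}=0$ and any $c_h^0$ with $\nn{c_h^0-c_0}\lesssim h$, such as a Riesz projection.

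For the state, $j=i+1$. For the costate we consider two choices:
\[
\text{(I) the implicit step } j=i,\qquad\qquad\text{(E) the explicit step } j=i+1.
\]
The text of \cite{krs} announces (I), while its display shows (E). With (E) we assume $\Delta t\le C_*h^2$, where $C_*\le1$ is so small that, by \eqref{inv},
\begin{equation}\label{cfl}
\Delta t\,a_t(z,z)\le m(z,z)\qquad\text{for all }z\in M_h .
\end{equation}

\section{Error estimates}\label{sec:error}

Throughout this section Assumptions \ref{a1}--\ref{a3} hold, $\xi$ is as in Lemma \ref{forms}, and $\tau$ is small. For either system put
\[
\theta=S_h-I_hS,\qquad\be=\bU_h-\Pi_h\bU,\qquad\pi=P_h-\bar P .
\]
When the two systems appear together, the costate errors carry a star. The prefix $\delta$ means a discrete quantity minus its exact value, as in $\delta q=q_h-q$ and $\delta\cD=\cD(c_h)-\cD(c)$. Subtracting \eqref{sys} from \eqref{d1} gives, at each level,
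\begin{equation}\label{e1}
\begin{aligned}
(\alpha(c)\be,\gamma_h\bv)-(\nabla\cdot\bv,\pi)&=\bigl(\delta\bg-\delta\alpha\,\bU_h+\alpha(c)(\bU-\Pi_h\bU),\gamma_h\bv\bigr)+(\nabla P,\gamma_h\bv-\bv),\\
(\nabla\cdot\be,\chi)&=(\delta\rho,\chi).
\end{aligned}
\end{equation}

In \eqref{d2} we number the levels in the direction of marching, which is backwards for the costate, and put $\partial y^n=(y^n-y^{n-1})/\Delta t$. In step $n$ the diffusion acts at level $j=n$, or at $j=n-1$ for the costate with (E). We evaluate all exact quantities at level $j$, and write $a^n$ for $a_t$ at that level. Inserting $S_h=I_hS+\theta$ and using Lemma \ref{forms}(ii), we obtain
\begin{equation}\label{e2}
\begin{aligned}
(\phi\,\partial\theta^n,\eta_hz)+a^n(\theta^j,z)={}&(\delta G+\sigma^n,\eta_hz)+(\theta^j,z)-B(\delta\cD;S,z)\\
&+B(\cD(c);S-I_hS,z)\\
&-B(\delta\cD;\delta S,z)-B\bigl(\cD(c)-\overline{\cD(c)};\theta^j,z\bigr).
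\end{aligned}
\end{equation}
Here $\nn{\theta^0}\lesssim h$ and $\sigma^n=G+\nabla\cdot(\cD(c)\nabla S)-\phi\,\partial I_hS^n$, with $w$ again replaced by its mean. Now $\phi\,\partial S^n$ is the mean over the step of $G+\nabla\cdot(\cD(c)\nabla S)$. Apart from the factor $w$, this expression is Lipschitz in time with values in $L^2$. Hence $\norm{\sigma^n}\lesssim\tau$.

The right-hand side of \eqref{e2} contains terms of three kinds: bounded in $L^2$, regular in time, and rough but of higher order. The following linear estimate handles them.

\begin{lemma}\label{stab}
Suppose that $(\phi\,\partial\theta^n,\eta_hz)+a^n(\theta^j,z)=(F_1^n+F_2^n+F_3^n)(z)$ on $M_h$ and $\nn{\theta^0}\lesssim\tau$, where
\begin{gather*}
|F_1^n(z)|\lesssim(\nn{\theta^n}+\nn{\theta^{n-1}}+\omega^n)\norm z,\\
|F_2^n(z)|+|\partial F_2^n(z)|\lesssim h\nn z,\qquad|F_3^n(z)|\lesssim\tau^{3/2}\nn z ,
\end{gather*}
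and $F_2^0=F_2^1$. Then $\theta=\vartheta+\zeta$, with $\max_n\nn{\zeta^n}\lesssim\tau$ and
\[
a^n(\vartheta^j,z)=(H^n,z)+F_2^n(z)
\]
for some $H^n\in M_h$, and
\[
\max_n\nn{\vartheta^n}^2+\Delta t\sum_n\bigl(\norm{\partial\vartheta^n}^2+\norm{H^n}^2\bigr)\lesssim\tau^2+\Delta t\sum_n(\omega^n)^2 .
\]
\end{lemma}

\begin{proof}
For a sequence $y^n\in M_h$ put $E^n=a^n(y^n,y^n)$, with $a^0=a^1$. Expanding the symmetric forms, and using \eqref{cfl} if $j=n-1$, gives
\begin{align}
m(\partial y^n,y^n)+a^n(y^j,y^n)&\ge\tfrac12\partial[m(y^n,y^n)]+\tfrac12E^n,\label{en1}\\
a^n(y^j,\partial y^n)&\ge\tfrac12\partial E^n-CE^{n-1}-\tfrac12m(\partial y^n,\partial y^n).\label{en2}
\end{align}

Define $\zeta$ by $m(\partial\zeta^n,z)+a^n(\zeta^j,z)=F_3^n(z)$ and $\zeta^0=0$, and take $y=\zeta$. Test first with $\zeta^n$. Then test with $\partial\zeta^n$, using $|F_3^n(z)|\lesssim\tau^{3/2}h^{-1}\norm z$. The two results are
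\[
\Delta t\sum_nE^n\lesssim\tau^3,\qquad\partial E^n\lesssim E^{n-1}+\tau^3h^{-2}.
\]
Let $M=\max_nE^n$. The first bound gives $M\lesssim\tau^3/\Delta t$. Multiplying the second by $\Delta t(E^n+E^{n-1})$ and summing gives $M^2\lesssim(M+\tau^3h^{-2})\tau^3$, so $M\lesssim\tau^3/h$. Since $\max\{h,\Delta t\}\ge\tau/2$, we conclude that $M\lesssim\tau^2$. The equation for $\zeta$ and \eqref{inv} now give $h\norm{\partial\zeta^n}\lesssim\tau$.

The difference $\vartheta=\theta-\zeta$ solves the given equation with $F_3^n(z)$ replaced by $((\bar\phi-\phi)\partial\zeta^n,\eta_hz)$, which is $O(\tau)\norm z$. Take $y=\vartheta$ and test with $\partial\vartheta^n$. By \eqref{en2} and Lemma \ref{forms}(iii),
\[
\tfrac18m(\partial\vartheta^n,\partial\vartheta^n)+\tfrac12\partial E^n\le C\bigl(E^n+E^{n-1}+\tau^2+(\omega^n)^2\bigr)+F_2^n(\partial\vartheta^n).
\]
Summation by parts bounds $\Delta t\sum_{n\le l}F_2^n(\partial\vartheta^n)$ by $Ch(\nn{\vartheta^l}+\nn{\vartheta^0}+\Delta t\sum_{n<l}\nn{\vartheta^n})$. Young's inequality and the discrete Gronwall lemma give the bounds on $\vartheta$ and $\partial\vartheta$. The bound on $H$ is then read from the equation for $\vartheta$.
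\end{proof}

Let $x$ collect $(\theta,\be,\pi)$ for both systems and all levels. Let $|x|$ be the largest value of $\nn\theta_s+\norm\be_s+\nn\pi_s$ among them. We work in the compact convex set
\begin{equation}\label{ball}
|x|\le\tau^{3/4},\qquad q_h^n\in Q^n:=[0,\hat q]\cap[q^n-\tau^{7/8},q^n+\tau^{7/8}]\quad(0\le n\le N),
\end{equation}
and put $\mu^2=\Delta t\sum_{n=0}^N|\delta q^n|^2$.

\begin{lemma}\label{apriori}
Let $(x,q_h)$ satisfy \eqref{ball}. Suppose that it solves \eqref{e1}--\eqref{e2} with the right-hand sides and starting values multiplied by some $\nu\in[0,1]$. Then $|x|<\tau^{3/4}$ and, at every level,
\begin{equation}\label{ap}
\nn\theta+\nn{\theta^*}+\norm{\be^*}+\norm{\pi^*}\lesssim\tau+\mu,\qquad\norm\be+\norm\pi\lesssim\tau+\mu+|\delta q| .
\end{equation}
\end{lemma}

\begin{proof}
A shift by one time level changes $X$ by $O(\Delta t)$ in $L^2$ and by $O(\Delta t^{2/s})$ in $L^s$, and changes $S$ by $O(\Delta t)$ in $L^\infty$. So \eqref{ball}, \eqref{int1}, \eqref{int2} and the Sobolev inequality give
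\begin{equation}\label{small}
\norm{\delta X}_s+\norm{\delta c}_\infty+\norm{\delta c^*}_\infty\lesssim\tau^{3/4}.
\end{equation}

\emph{Flow equations.} Let $r\in\{2,s\}$. By \eqref{small}, $\norm{\delta\alpha\,\bU_h}_r\lesssim\norm{\delta c}_r+\tau^{3/2}$, and for the costate $\norm{\delta\bg}_r\lesssim\nn{\delta c}_r+\norm{\delta c^*}_r$. In \eqref{e1} we may subtract from $\nabla P$ its elementwise mean. Lemma \ref{meyers}(ii) then yields
\begin{equation}\label{darcy}
\norm\be_r+\nn\pi_r\lesssim\tau^{2/r}+\nn\theta_r+|\delta q|,\qquad
\norm{\be^*}_r+\nn{\pi^*}_r\lesssim\tau^{2/r}+\nn\theta_r+\nn{\theta^*}_r .
\end{equation}

\emph{Saturation equations.} By \eqref{taylor}, $\delta G=G_1+G_3$ with $|G_1|\lesssim|\delta X|$ and $|G_3|\lesssim|\delta X|^2$. Let $F_1$ be the first line on the right of \eqref{e2}, with $G_1$ in place of $\delta G$. Let $F_2$ be the second line and $F_3$ the rest, and include the factor $\nu$ in all three.

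Since $\nabla S$ and $\Delta S$ are bounded, Lemma \ref{forms}(ii) gives
\[
|B(\delta\cD;S,z)|\lesssim\nn{\delta\cD}\,\norm z\lesssim\nn{\delta c}\,\norm z .
\]
Lemma \ref{forms}(i) and Assumption \ref{a2} give the bounds on $F_2$ and $\partial F_2$ required in Lemma \ref{stab}. Next, $|(G_3,\eta_hz)|\lesssim\norm{\delta X}_s^2\norm z_{s/(s-2)}$, and $W^{1,s'}\subset L^{2s/(s-2)}$. With \eqref{small} and Lemma \ref{forms}(i), this shows that
\begin{equation}\label{f3}
|F_3(z)|\lesssim\tau^{3/2}\nn z_{s'}\lesssim\tau^{3/2}\nn z .
\end{equation}
By \eqref{darcy} with $r=2$, Lemma \ref{stab} applies to the state with $\omega^n=\tau+|\delta q^n|+|\delta q^{n-1}|$. It then applies to the costate with $\mu$ added to $\omega^n$. This proves \eqref{ap}.

\emph{The bound on $|x|$.} All bounds in \eqref{ap} are $O(\tau^{7/8})$. We claim that, for both systems,
\[
\nn{\theta^n}_s\lesssim\tau^{7/8-1/10}.
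\]
If $\Delta t\le h$ or $n=0$, this follows from \eqref{inv}. Otherwise $j=n$, and we write
\[
a^n(\theta^n,z)=\ell(z)+F_3^n(z),\qquad\ell(z)=(F_1^n+F_2^n)(z)-(\phi\,\partial\theta^n,\eta_hz).
\]
The first identity shows that $|\ell(z)|\lesssim\tau^{7/8}\nn z$. The second shows that $|\ell(z)|\lesssim\tau^{-1/8}\norm z$, because $\Delta t\ge\tau/2$ and $h\nn z\lesssim\norm z$. The claim follows from Lemma \ref{meyers}(iii), \eqref{f3} and Lemma \ref{meyers}(i). Finally, \eqref{darcy} with $r=s$ gives $|x|\lesssim\tau^{7/8-1/10}=o(\tau^{3/4})$.
\end{proof}

The second order condition is used only in the next lemma.

\begin{lemma}\label{control}
In Lemma \ref{apriori}, suppose that $\nu=1$ and $q_h^n=\cP_{Q^n}(-\Phi_h^n/\alpha_0)$ for all $n$. Then $\max_n|\delta q^n|\lesssim\tau$.
\end{lemma}

\begin{proof}
By \eqref{foc} we also have $q^n=\cP_{Q^n}(-\Phi^n/\alpha_0)$. Thus \eqref{ap} gives
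\begin{equation}\label{pt}
\alpha_0|\delta q^n|\le|\delta\Phi^n|\lesssim\tau+\mu,
\end{equation}
and it suffices to prove $\mu\lesssim\tau$. If this fails, there is a sequence of discretisations with $\tau\to0$ and $\tau/\mu\to0$.

We regard grid functions as step functions of time and pass to subsequences without comment. Shifts by one level do not affect the limits below. By \eqref{pt}, $k_h=\delta q/\mu$ is uniformly bounded, so $\norm{k_h}_{L^2(J)}\to1$. Let $k$ be its weak limit. By \eqref{ap}, $\be/\mu$ and $\pi/\mu$ have weak limits $\dot\bU$ and $\dot P$ in $L^2(J\times\Omega)$.

\emph{Step 1: the scaled saturation errors converge strongly.} Take the splitting of Lemma \ref{stab} and put $y_h=\vartheta^j/\mu$. Then $\nn{\delta S/\mu-y_h}\to0$ uniformly in time, $\nn{y_h}\lesssim1$, and
\[
\norm{y_h(t)-y_h(t')}\lesssim(|t-t'|+\Delta t)^{1/2}.
\]
By the Rellich and Arzel\`a--Ascoli theorems, $y_h$ converges in $L^\infty(J;L^2)$ to some $\dot S\in L^\infty(J;H^1)\cap H^1(J;L^2)$ with zero starting value. Also, $H/\mu$ has a weak limit $H_0$ in $L^2(J\times\Omega)$.

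Let $\mathbf a_h$ and $\mathbf a$ be the time integrals of $a^n(y,z)$ and of $(\cD(c)\nabla y,\nabla z)+(y,z)$. Let $\chi$ be smooth on $\bar J\times\bar\Omega$ with $\nabla\chi\cdot\bn=0$. Such functions are dense in $L^2(J;H^1)$: cut off near the corners, which have zero capacity, then localise, reflect evenly across the sides and mollify. By symmetry and \eqref{cons},
\[
\mathbf a_h(y_h,I_h\chi)\to\mathbf a(\dot S,\chi),\qquad\mathbf a_h(I_h\chi,I_h\chi)\to\mathbf a(\chi,\chi).
\]
Since $a^n(y_h,z)=(H^n/\mu,z)+o(1)\nn z$, it follows that $\mathbf a(\dot S,\chi)=\int_J(H_0,\chi)$. By density this also holds for $\chi=\dot S$. Taking $z=y_h$ therefore gives $\mathbf a_h(y_h,y_h)\to\mathbf a(\dot S,\dot S)$, and so
\[
\mathbf a_h(y_h-I_h\chi,y_h-I_h\chi)\to\mathbf a(\dot S-\chi,\dot S-\chi).
\]
The right-hand side can be made arbitrarily small. Hence, for both systems,
\begin{equation}\label{strong}
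\int_J\nn{\delta S/\mu-\dot S}^2\to0 .
\end{equation}

\emph{Step 2: the limits solve \eqref{lin}.} Divide \eqref{e2} by $\mu$, take $z=I_h\chi$ and integrate in time, summing the first term by parts. The term with $\sigma^n$ and the last two lines contribute $O(\tau/\mu)$. Since $\norm{\delta X}\lesssim\mu$ and $\norm{\delta c}_\infty\to0$, \eqref{taylor} shows that the term with $\delta G$ tends to $\int_J(\dot G,\chi)$. By \eqref{strong} and $d\in C^2$, we have $\int_J\nn{\delta\cD/\mu-\cD'(c)\dot c}^2\to0$. Lemma \ref{forms}(ii) then gives
\[
\int_JB(\delta\cD/\mu;S,I_h\chi)\to\int_J(\cD'(c)\dot c\,\nabla S,\nabla\chi).
\]
We obtain the parabolic equation in \eqref{lin}. The flow equations follow in the same way from \eqref{e1}, tested with $\Pi_h\bv$ for $\bv\in C_c^\infty(\Omega)^2$. The condition $\dot\bU\cdot\bn=0$ is retained because $\be/\mu$ is bounded in $H(\operatorname{div})$.

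Along a subsequence, the integrand in \eqref{strong} tends to zero for almost every $t$. The costate flow equations do not contain $\delta q$, so we can pass to the limit in them at each such $t$. Their limit has a unique solution, whence $\delta p^*(t)/\mu\rightharpoonup\dot p^*(t)$. Thus $\delta\Phi/\mu\to\dot\Phi$ almost everywhere, and in $L^2(J)$ by \eqref{pt}.

\emph{Step 3: the contradiction.} The two projection formulas give
\[
(\alpha_0q_h^n+\Phi_h^n)\,\delta q^n\le0\le(\alpha_0q^n+\Phi^n)\,\delta q^n .
\]
With $q$ and $\Phi$ sampled on the grid, it follows that
\[
0\le\frac1\mu\int_J(\alpha_0q+\Phi)k_h\le-\int_J\Bigl(\alpha_0k_h+\frac{\delta\Phi}\mu\Bigr)k_h\longrightarrow-\alpha_0-\int_J\dot\Phi k .
\]
Since $\mu\to0$, we get $\int_J(\alpha_0q+\Phi)k=0$. Moreover $k$ is the weak limit of $(q_h-q(t))/\mu$, because $q$ is Lipschitz. So $k$ satisfies the sign conditions of Assumption \ref{a3}. These give $(\alpha_0q+\Phi)k\ge0$, and therefore $k$ is critical. The displayed inequality also gives
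\[
\alpha_0\bigl(1-\norm k_{L^2(J)}^2\bigr)+\cJ''(q)(k,k)\le0 .
\]
This is impossible for $k=0$. For $k\ne0$ it contradicts Assumption \ref{a3}, since $\norm k_{L^2(J)}\le1$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and consider the scheme of Section \ref{sec:fve} with $\xi$ large enough. Use either the costate step {\rm(I)}, or the step {\rm(E)} with $\Delta t\le C_*h^2$. There are $\tau_0,C>0$, independent of $h$ and $\Delta t$, such that for $h+\Delta t\le\tau_0$ the system \eqref{d1}--\eqref{d3} has a solution in the neighbourhood \eqref{ball}. Every solution in that neighbourhood satisfies, for $0\le n\le N$,
\begin{align*}
|q^n-q_h^n|&\le C(h+\Delta t),\\
\norm{\bu^n-\bu_h^n}+\norm{p^n-p_h^n}+\nn{c^n-c_h^n}&\le C(h+\Delta t),\\
\norm{\bu^{*n}-\bu_h^{*n}}+\norm{p^{*n}-p_h^{*n}}+\nn{c^{*n}-c_h^{*n}}&\le C(h+\Delta t).
\end{align*}
In particular, the step function $q_h$ satisfies $\norm{q-q_h}_{L^2(J)}\le C(h+\Delta t)$.
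\end{theorem}

\begin{proof}
Given $(x,q_h)$ in the set \eqref{ball}, evaluate the right-hand sides of \eqref{e1}--\eqref{e2}. Solve the resulting linear equations with the prescribed starting values, and call the solution $x'$. It exists and is unique by Lemmas \ref{forms}(iii) and \ref{meyers}(ii). The map
\[
(x,q_h)\mapsto\Bigl(\nu x',\ \bigl(\cP_{Q^n}(-\Phi_h^n/\alpha_0)\bigr)_n\Bigr),\qquad\nu=\frac{\tau^{3/4}}{\max\{\tau^{3/4},|x'|\}},
\]
sends the set \eqref{ball} continuously into itself. By Brouwer's theorem it has a fixed point.

At this point Lemma \ref{apriori} gives $|x|<\tau^{3/4}$. This forces $\nu=1$, so \eqref{d1}--\eqref{d2} hold. Lemma \ref{control} then gives $|\delta q^n|\le C\tau<\tau^{7/8}$. Hence the artificial constraint in $Q^n$ is inactive, and \eqref{d3} holds.

Any solution of the scheme that lies in \eqref{ball} meets the hypotheses of Lemma \ref{control}. The estimates follow from that lemma, \eqref{ap}, \eqref{int1} and \eqref{int2}.
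\end{proof}

The neighbourhood \eqref{ball} specifies which discrete solutions count as counterparts of $q$. Some such choice is needed, since a non-convex problem may have other stationary points.

\section{Implementation of the costate step}\label{sec:impl}

The following example shows that the step (E) cannot be used with unrelated $h$ and $\Delta t$.

\begin{proposition}
There are data satisfying Assumptions \ref{a1}--\ref{a3} for which, with the step {\rm(E)} and any fixed small $\Delta t$, one has $\max_{1\le n\le N}\norm{c_h^{*n}}\to\infty$ as $h\to0$.
\end{proposition}

\begin{proof}
Take $\Omega=(0,1)^2$, $\alpha=\cD=1$, $f=0$, $c_0=c_h^0=1$ and $\tilde w=\epsilon$. Let $\phi=1/\psi$, where $\psi=1+3x_1^2-2x_1^3$. All controls, velocities and pressures in the exact and discrete optimality systems vanish, and $c=c_h=1$. The costate solves $-\partial_tc^*-\psi\Delta c^*=w\psi$ and depends only on $(x_1,t)$. Since $\psi'(0)=\psi'(1)=0$, the function $\psi$ lies in the domain of the Neumann operator $\psi\Delta$, so Assumption \ref{a2} holds. Also $\cJ''(q)(k,k)=\alpha_0\norm k_{L^2(J)}^2$.

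Fix $\Delta t$ with $4\Delta t\le\epsilon\le T$. Suppose that $c_h^{*i}$ stays bounded in $L^2$ for $N-3\le i\le N$ along a sequence $h\to0$, with weak limits $y^i$. Testing \eqref{d2} with $c_h^{*(i+1)}$ bounds $\nn{c_h^{*(i+1)}}$ for $N-3\le i<N$. By symmetry and \eqref{cons}, for these $i$,
\[
(\phi(y^i-y^{i+1}),\chi)-\Delta t\,(y^{i+1},\Delta\chi)=\Delta t\,(1,\chi)
\]
for all smooth $\chi$ with $\nabla\chi\cdot\bn=0$. Starting from $y^N=0$, we find
\[
y^{N-1}=\Delta t\,\psi,\qquad y^{N-2}=2\Delta t\,\psi+(\Delta t)^2\psi\psi''.
\]
The identity for $i=N-3$ forces $\nabla y^{N-2}\cdot\bn=0$ on $\partial\Omega$. But $\partial_{x_1}y^{N-2}=-12(\Delta t)^2$ at $x_1=0$.
\end{proof}

\end{document}
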